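\documentclass[a4paper]{llncs}
\usepackage{amsmath,amssymb}

\newcommand{\one}{\mathbf{1}}
\newcommand{\comp}{\mathbin{;}}
\newcommand{\tp}{\mathrm{tp}}
\newcommand{\Ent}{\mathsf{Ent}}
\newcommand{\SatF}{\mathsf{Sat}_{\mathrm{FO}^2}}
\newcommand{\SatC}{\mathsf{Sat}_{\mathrm{C}^2}}
\newcommand{\FOt}{\mathrm{FO}^2}
\newcommand{\Ct}{\mathrm{C}^2}
\newcommand{\MM}{\mathbb{M}}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\ZZ}{\mathbb{Z}}

\title{Universal Premises in Relational Entailment: A Dichotomy for
Two-Variable Logic with Arbitrarily Many Constrained Relations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
We determine which universal first-order properties of unary and binary
relations can be used as premises of relational entailment without losing
decidability. The base logic has the expressive power of two-variable logic,
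a property may be imposed on arbitrarily many relations, and models may be
infinite. We introduce a decidable condition on universal sentences, called
closure under grafts. Premises satisfying it can be combined freely, and
entailment remains decidable even with counting quantifiers. Every other
universal sentence makes entailment undecidable, already without counting.

For sentences without equality, the condition holds exactly when the property
is definable in two-variable logic with auxiliary unary predicates. With
equality, the decidable side includes keys on functional relations and negated
conjunctive queries over sparse relations.
\end{abstract}

\section{Introduction}
In the relational approach to non-classical logics \cite{OG}, formulae become
terms denoting binary relations, and the properties of accessibility relations
are handled by rules designed for each property. Relational entailment offers
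a uniform alternative, in which these properties are simply premises.

Cantone, Nicolosi Asmundo, and Or{\l}owska \cite{CNO} began the study of
entailment inside dual tableau decision procedures. Their procedure admits
disjointness premises. They proposed to continue with arbitrary Boolean
inclusions, with properties such as $\mathsf s\comp\mathsf s\subseteq\mathsf s$
and $\mathsf r\comp\mathsf r\comp\mathsf r\subseteq\mathsf r$, and with converse
and identity. Boolean operations, converse, and identity lead to the expressive
power of the two-variable fragment $\FOt$ of first-order logic \cite{LSW}. This
programme therefore raises a general question: \emph{which properties of
relations can be admitted freely as premises on top of $\FOt$?}

To our knowledge, the question has so far been answered one property at a
time (see the survey \cite{KPT}). The logic $\FOt$ has the finite model property
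\cite{Mor,GKV}, and its extension $\Ct$ with counting quantifiers, which
expresses functionality, is decidable \cite{GOR,PST}. Undecidability results
from adding two transitive relations \cite{Kie05,Kaz}, three equivalence
relations \cite{KO}, several linear orders \cite{Otto}, or a negated
conjunctive query \cite{Ros,PH}. Negated conjunctive queries can be added to
the guarded part of $\Ct$ \cite{PH} and to the description logic
$\mathcal{ALCHOIQ}b$ \cite{RG}, and certain keys can be added to the former
\cite{KP}. Bounding the number of constrained relations gives a different
problem, with decidable cases such as two equivalences \cite{KO} and one
transitive relation \cite{Trans}. For modal logic over a single relation,
Michaliszyn \cite{Mic} has shown that no algorithm recognizes the universal
frame conditions that give a decidable logic.

In this paper we answer the question for all universal sentences over unary and
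binary relation symbols, with or without equality. The number of relations on
which a sentence is imposed is unbounded, and models need not be finite. We
define when a sentence is \emph{graft-closed}, and prove the following.
\begin{itemize}
\item It is decidable whether a universal sentence is graft-closed.
\item One procedure decides $\Ct$ together with any finite set of graft-closed
sentences.
\item If a universal sentence is not graft-closed, then $\FOt$ together with
its instances is undecidable.
\item A universal sentence without equality is graft-closed if and only if it
is equivalent to a sentence $\exists P_1\ldots P_k\,\forall x\forall y\,\alpha$,
with $P_1,\dots,P_k$ unary and $\alpha$ quantifier-free.
\end{itemize}
Thus there is a largest decidable family of universal premises, and in the
absence of equality its members only abbreviate what $\FOt$ can already say with
auxiliary predicates.

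Our decision procedure follows the plan of Rudolph and Glimm \cite{RG}. It
searches in parallel for a refutation and for a finitely presented model, and
its termination proof replaces parts of a model by limits of infinitely many
parts. We take these limits along ultrafilters, using the finitely satisfiable
types of model theory, so that arbitrary Boolean conditions on all pairs of
elements are preserved.

Sect.~\ref{sec:logic} defines the entailment problem and Sect.~\ref{sec:grafts}
introduces grafts. Sect.~\ref{sec:undec} contains the undecidability proof.
Sect.~\ref{sec:dec} gives the decision procedure and completes the dichotomy.
Sect.~\ref{sec:noeq} treats sentences without equality, and
Sect.~\ref{sec:concl} lists some remaining questions.

\section{The Relational Logic and its Entailment Problem}\label{sec:logic}
A \emph{Boolean term} is built from relational variables, the universal
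relation $\one$, and the identity $\one'$ by complement, union, intersection,
and converse. The \emph{terms of the fragment} form the least set that contains
$\one$, is closed under $-,\cup,\cap$, and contains $B\comp R$ whenever it
contains $R$ and $B$ is a Boolean term.

All signatures are finite and consist of unary and binary relation symbols. A
\emph{universal sentence} has the form $\forall x_1\ldots\forall x_N\,\psi$,
where $\psi$ is quantifier-free and may contain equality. Throughout, $N\geq3$
bounds the number of variables of the universal sentence under discussion. The
sentence holds in a structure if and only if it holds in all substructures
with at most $N$ elements. An \emph{instance} of it is obtained by replacing
its relation symbols by relation symbols of the same arities. In the relational
logic, a unary atom $P(x)$ is read as $xPx$.

For a finite set $\Sigma$ of universal sentences we consider three problems.
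Each input includes a finite set of instances of members of $\Sigma$.
\begin{itemize}
\item $\Ent(\Sigma)$: given terms $R_1,\dots,R_n,R$ of the fragment, do the
instances and the premises $R_i=\one$ entail $R=\one$?
\item $\SatF(\Sigma)$: is a given $\FOt$-sentence satisfiable together with the
instances?
\item $\SatC(\Sigma)$: the same question for a $\Ct$-sentence.
\end{itemize}

The problem $\SatF(\Sigma)$ and the complement of $\Ent(\Sigma)$ reduce to each
other (cf.\ \cite{LSW}). In one direction, a term of the fragment denotes a
relation $X\times U$, where $U$ is the universe and $X$ is $\FOt$-definable. In
the other, put the sentence in Scott normal form
$\forall x\forall y\,\alpha\wedge\bigwedge_h\forall x\exists y\,R_h(x,y)$.
Its last conjuncts are the premises $R_h\comp\one=\one$. A clause of $\alpha$ has
the form $\varphi(x)\vee\psi(y)\vee xBy$ and becomes
$R_\varphi\cup-((-B)\comp(-R_\psi))=\one$, where $R_\varphi$ and $R_\psi$ are
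Boolean combinations of terms $(\mathsf r\cap\one')\comp\one$. The conclusion
$-\one=\one$ expresses unsatisfiability. From now on we use first-order
notation.

\section{Sunflowers, Grafts, and their Properties}\label{sec:grafts}
The \emph{type} $\tp(a,b)$ is the set of equality-free literals in $x,y$
satisfied by $(a,b)$. It includes the \emph{$1$-types} of $a$ and $b$, that is,
the literals in one variable. We write $t^{\smile}$ for the type $t$ with $x$ and
$y$ exchanged. A structure is specified by $1$-types for its elements and
compatible types for its pairs of distinct elements.

\subsubsection{Sunflowers.}
A \emph{sunflower} is a structure $\Phi$ with domain $C\sqcup(P\times\NN)$,
where the \emph{core} $C$ and the nonempty \emph{petal} $P$ are finite, such
that for $a\in C$ and $p,q\in P$ the types
\[
\tp(a,(p,i)),\qquad \iota(p,q)=\tp((p,i),(q,i)),\qquad
\delta(p,q)=\tp((p,i),(q,j))
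\]
do not depend on the choice of $i<j$. The \emph{cross types} of $(p,q)$ are
$\delta(p,q)$ and $\delta(q,p)^{\smile}$. Exchanging the two, for all $p,q$,
gives the \emph{reverse} of $\Phi$. Reversal preserves universal sentences, as
does replacing $\NN$ by any other linear order, because neither creates new
finite substructures.

\subsubsection{Shapes.}
A \emph{shape} is a graph $H$ on a set $W\sqcup Y$ of the following kind. The
\emph{stock} $W$ is a finite clique, possibly empty. Each vertex of $Y$ has at
most one \emph{parent} in $W\cup Y$, every chain of parents terminates, and the
remaining edges join children to their parents. An \emph{enumeration} of $H$ is
a linear order in which $W$ comes first and parents precede their children. A
map on $H$ is \emph{locally injective} if it is injective on every set consisting
of a vertex and all its neighbours.

\begin{definition}
Let $\Phi$ be a sunflower, $H$ a finite enumerated shape, and $c:H\to P$ a
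locally injective map, called the colouring. The corresponding \emph{graft} is
the structure on $C\sqcup H$ in which
\begin{itemize}
\item $C$ is as in $\Phi$, and each $x\in H$ has the $1$-type of $c(x)$ and is
related to $C$ as $c(x)$ is;
\item $\tp(x,x')=\iota(c(x),c(x'))$ if $x$ and $x'$ are adjacent;
\item $\tp(x,x')=\delta(c(x),c(x'))$ if they are not adjacent and $x$ precedes
$x'$.
\end{itemize}
A universal sentence is \emph{graft-closed} if, whenever it holds in a sunflower,
it holds in all grafts of that sunflower.
\end{definition}
Informally, a graft keeps a part of one petal intact and unravels the rest into
trees, taking each new vertex from a new petal.

\begin{lemma}\label{lem:basic}
\begin{itemize}
\item[(i)] It is decidable whether a universal sentence is graft-closed.
\item[(ii)] Conjunctions and instances of graft-closed sentences are graft-closed.
\item[(iii)] Universal sentences with two variables are graft-closed, and so is
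the sentence `$\mathsf r$ is functional'.
\end{itemize}
\end{lemma}
\begin{proof}
(i) A substructure of a graft lies in the core or is a graft of a smaller
sunflower, the children of deleted vertices becoming parentless. So it is enough
to inspect the finitely many cases with $|C|,|P|,|H|\leq N$. A sunflower
satisfies the sentence if and only if its core and first $N$ petals do.

(ii) Grafting commutes with renaming and forgetting relation symbols.

(iii) Every two-element substructure of a graft embeds in the sunflower. If
$\mathsf r$ is functional in a sunflower, then it does not join different
petals, and no core element has a successor in a petal. In a graft, the
successors of $x\in H$ therefore lie in $C$ or among $x$ and its neighbours. By
local injectivity there is at most one. \qed
\end{proof}

Call $\mathsf r$ \emph{$t$-sparse} if there are no disjoint $t$-element sets
$X,X'$ with $X\times X'\subseteq\mathsf r$. The relations
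$\mathsf r_1,\dots,\mathsf r_k$ form a \emph{key} if no two distinct elements
have a common $\mathsf r_i$-successor for every $i$.

\begin{proposition}\label{prop:ex}
The following properties are graft-closed:
\begin{itemize}
\item[(a)] $\mathsf r$ is $t$-sparse;
\item[(b)] $\mathsf r_1,\dots,\mathsf r_k$ are $t$-sparse, and a given conjunctive
query over these relations and unary predicates has no match;
\item[(c)] $\mathsf r_1,\dots,\mathsf r_k$ are functional and form a key.
\end{itemize}
A conjunction of inclusions $R_1\comp\cdots\comp R_k\subseteq R_0$, where each
$R_i$ is a variable or its converse, is not graft-closed if some inclusion has
$k\geq2$.
\end{proposition}
\begin{proof}
Sparse relations and functional relations do not join different petals. Let
$\pi$ be the identity on $C$ and send $x\in H$ to $(c(x),0)$. For these relations
and for unary predicates, $\pi$ is a homomorphism from the graft to the
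sunflower.

For (a), consider a forbidden product $X\times X'$ in a graft. If both sets meet
$H$, then all of $X\cap H$ is adjacent to all of $X'\cap H$, so $\pi$ is injective
on $X\cup X'$. If one set lies in $C$ and the other contains some $x\in H$, use
$t$ copies of $c(x)$ in place of the latter. In all cases the sunflower contains
a forbidden product. Item (b) follows from (a) by composing a match with $\pi$.

For (c), suppose that $x\neq x'$ violate the key in a graft. Then
$\pi(x)=\pi(x')$, so both lie in $H$. By local injectivity their common successors
lie in $C$. Hence two copies of $c(x)$ violate the key in the sunflower.

For the last assertion, take an empty core and petals of size $k+1$, and
interpret every variable as `in the same petal'. Graft along an injectively
coloured path with $k$ edges. Its ends are unrelated. \qed
\end{proof}

\section{Premises that Lead to Undecidability}\label{sec:undec}
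We use the following facts about finite domino systems. Tileability of $\NN^2$
is equivalent to tileability of $\ZZ^2$ and is $\Pi^0_1$-complete \cite{Ber}.
The systems with a doubly periodic tiling are recursively inseparable from those
with no tiling \cite{GK}. Say that a universal sentence $\sigma$ \emph{encodes
tilings} if from a domino system one can compute an input of $\SatF(\{\sigma\})$
that is satisfiable exactly when a tiling exists, and that has a finite model
when a doubly periodic tiling exists.

Let $\Phi\models\sigma$ be a sunflower. A \emph{piece} is a finite structure $G$
with a map $g:G\to P$ preserving $1$-types. For pieces $G_1,\dots,G_r$, let
$[G_1\cdots G_r]$ be the structure on $C\sqcup G_1\sqcup\dots\sqcup G_r$ in which
$x\in G_i$ is related to $C$ as $g(x)$ is, and $\tp(x,x')=\delta(g(x),g(x'))$ for
$x'\in G_j$ with $i<j$. A piece is \emph{repeatable} if the sunflower
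$[GGG\cdots]$ satisfies $\sigma$.

A shape is \emph{rooted} if its stock is nonempty and all other vertices have
parents. Let $H$ be a finite rooted shape with a locally injective colouring
$c$. An \emph{image} of $H$ is a piece $G$ with a surjection $h:H\to G$ such
that $g\circ h=c$ and $\tp(h(x),h(x'))=\iota(c(x),c(x'))$ for adjacent $x,x'$. A
pair of distinct elements $p,q$ of $G$ is \emph{special} if it is not the image
of an edge and its type is not a cross type of $(g(p),g(q))$. An
\emph{unfolding} is a repeatable image in which $h$ is bijective and no pair is
special.

\begin{lemma}\label{lem:force}
If some such triple $(\Phi,H,c)$ has no unfolding, then $\sigma$ encodes tilings.
\end{lemma}
\begin{proof}
The substructure $c(H)$ of a petal is a repeatable image. Choose a repeatable
image $(G,h)$ with as many elements as possible and, subject to this, as few
special pairs as possible. Call an image \emph{better} if it has more elements
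than $G$, or equally many elements and fewer special pairs. There are finitely
many better images up to isomorphism, and none is repeatable.

Let $\xi$ be a longest sequence of better images such that
$[\xi G^n]\models\sigma$ for all $n$. It exists because no better image can occur
$N$ times in such a sequence. Put $\eta=G^N$. Since a violation of $\sigma$ meets
at most $N$ pieces, we have
\begin{equation}\label{eq:sharp}
[\xi G^n\eta]\models\sigma\ \text{ for all }n,\qquad
[\xi G'\eta]\not\models\sigma\ \text{ for every better }G'.
\end{equation}
Put $D=[\xi\eta]$ and $m=\max(2,|H|)$. An \emph{address} is an element of
$\ZZ_4^2\times\{1,\dots,m\}$. A \emph{block} is a set
$(z+\{0,1\}^2)\times\{1,\dots,m\}$ with $z\in\ZZ_4^2$.

Given a domino system, we use unary predicates for the addresses, the tiles,
and the elements of $D$, and a symmetric irreflexive relation $M$. We require
the following.
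\begin{enumerate}
\item The predicates for addresses and the predicates $K_d$, for $d\in D$, are
pairwise disjoint. Each $K_d$ is nonempty.
\item If $s\neq s'$ lie in a common block, every element with address $s$ has an
$M$-neighbour with address $s'$.
\item There is an $M$-clique with addresses $((0,0),1),\dots,((0,0),m)$. This is
expressed with $m$ further nonempty predicates.
\item Every element with an address carries one tile. The tiles of $M$-neighbours
with addresses $(z,1)$ and $(z+(1,0),1)$ match horizontally, and likewise
vertically for $(z+(0,1),1)$.
\item For each injection $\gamma$ of $G$ into a block, a fresh copy of the
signature satisfies $\sigma$. In this copy, elements of the $K_d$ and elements
with address $\gamma(p)$ have the $1$-types of $d$ and $p$, and are related to
the elements of any other $K_{d'}$ as $d$ and $p$ are related to $d'$ in
$[\xi G\eta]$. Distinct elements with addresses $\gamma(p),\gamma(q)$ have the
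type $\tp_G(p,q)$ if $p\neq q$ and they are $M$-neighbours. Otherwise they have a
cross type of $(g(p),g(q))$.
\end{enumerate}
Apart from the instances of $\sigma$, these are $\FOt$-conditions.

\smallskip\noindent\emph{From a tiling to a model.}
Take the domain $D\sqcup(\ZZ^2\times\{1,\dots,m\})$, with addresses given modulo
$4$. Let $M$ join distinct grid elements whose positions differ by at most $1$
in each coordinate. Conditions 1--4 are then easily met. For a given $\gamma$,
the elements with addresses in $\gamma(G)$ fall into $M$-cliques of size $|G|$,
with no edges between different cliques. Make each clique a copy of $G$, and
each remaining grid element a one-element substructure of a further copy of $G$.
Order these pieces linearly and place them between $\xi$ and $\eta$. By
(\ref{eq:sharp}), condition 5 holds. A doubly periodic tiling allows us to
replace $\ZZ^2$ by a finite torus with sides divisible by $4$.

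\smallskip\noindent\emph{A forced edge.}
Now consider any model of 1--5. A \emph{realization} is a graph homomorphism
$\rho$ from $H$ to $M$ such that, for some $\gamma$, each $\rho(x)$ has address
$\gamma(h(x))$. In the copy of the signature belonging to $\gamma$, the set
$\rho(H)$ is an image $G'$ of $H$. With one element of each $K_d$ it forms
$[\xi G'\eta]$, so $G'$ is not better than $G$.

Since $\rho(x)=\rho(x')$ implies $h(x)=h(x')$, counting elements gives the
converse implication. A special pair of $G'$ must be an $M$-edge, so it has the
same type as the corresponding pair of $G$, which is therefore special. Counting
special pairs shows that all special pairs of $G$ correspond to $M$-edges.

Fix an enumeration of $H$. We claim that there are non-adjacent vertices $a<b$
such that $h$ is injective on the initial segment ending with $b$, and
$M(\rho(a),\rho(b))$ holds for every realization. If $h$ is injective, take a
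special pair, which exists because $G$ is not an unfolding. Otherwise let $y$ be
the first vertex with $h(y)=h(y')$ for an earlier $y'$. It lies outside the stock,
so it has a parent $z$. By local injectivity, $y'$ is neither equal nor adjacent to
$z$. Since $\rho(y')=\rho(y)$, we can take $\{a,b\}=\{z,y'\}$. In both cases $b$
lies outside the stock, and its only earlier neighbour is its parent.

\smallskip\noindent\emph{From a model to a tiling.}
Let $Q$ be an $M$-clique of size $m$, and let $u\notin Q$ be adjacent to some
$q\in Q$. Suppose that the addresses of $Q\cup\{u\}$ are distinct and lie in one
block. We show that $u$ is adjacent to every other $q'\in Q$. Map the initial
segment injectively into $Q\cup\{u\}$, sending $b$ to $u$, its parent to $q$, and
$a$ to $q'$. As $h$ is injective on the segment, some $\gamma$ agrees with the
resulting addresses. Condition 2 extends the map to a realization, and so
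$M(q',u)$ holds.

By repeating this argument we obtain: an $M$-connected set that has distinct
addresses in one block, and contains a clique of size $m$, is a clique.

Let $Q_{0,0}$ be the clique of condition 3. We construct sets $Q_{i,j}$ of $m$
elements, one for each address over $(i,j)$ modulo $4$. Choose $Q_{i+1,0}$ among
the neighbours of an element of $Q_{i,0}$, and $Q_{i,j+1}$ among the neighbours of
an element of $Q_{i,j}$. Each new set forms a clique with the set from which it
was chosen. By induction on $j$, the union of $Q_{i,j}$, $Q_{i+1,j}$, $Q_{i,j+1}$,
and $Q_{i+1,j+1}$ is connected, and hence a clique. Condition 4 yields a tiling of
$\NN^2$. \qed
\end{proof}

An unfolding may use either cross type on each non-adjacent pair, whereas a graft
prescribes one. We remove this difference by using several instances at once.

\begin{theorem}\label{thm:undec}
A universal sentence that is not graft-closed encodes tilings.
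\end{theorem}
\begin{proof}
Suppose that $\sigma$ does not encode tilings. Then no conjunction of its
instances does, so Lemma~\ref{lem:force} provides unfoldings for all such
conjunctions. Consider a graft given by $\Phi\models\sigma$, $H$, and $c$, and let
$y_1,\dots,y_n$ enumerate the vertices outside the stock. We show that it
satisfies $\sigma$.

We may assume that $H$ is rooted. If the stock is empty, move $y_1$ into it. Then
merge every $n+1$ consecutive petals into one petal $P\times\{0,\dots,n\}$. Colour
each parentless $y_i$ and its descendants in layer $i$, and all other vertices in
layer $0$. Giving the parentless $y_i$ a parent in the stock now preserves local
injectivity and leaves the graft unchanged.

Let $G_0$ be an unfolding, with domain $H$. Let $Y_i$ consist of $y_i$ and its
descendants. We construct repeatable pieces $G_1,\dots,G_n$ on $H$, coloured by
$c$, such that
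\begin{itemize}
\item $G_i$ agrees with $G_{i-1}$ on all edges and on $H\setminus Y_i$;
\item in $G_i$ we have $\tp(x,y_i)=\delta(c(x),c(y_i))$ for each $x\notin Y_i$
other than the parent $w$ of $y_i$.
\end{itemize}
Later steps do not affect $y_i$ or earlier vertices, so $[G_n]$ is the graft.

Put $X=H\setminus(Y_i\cup\{w\})$ and take a new set $Z$ of size $2|X|$. For each
injection $f:X\to Z$ take two copies $(f,+)$ and $(f,-)$ of the signature. Define
a sunflower with core $C$ and petal $Z\cup\{w\}\cup Y_i$ over all these copies. In
the copy $(f,+)$, each petal consists of $G_{i-1}$, placed on
$f(X)\cup\{w\}\cup Y_i$, followed by the remaining elements of $Z$ as one-element
subpieces of $G_{i-1}$. All these pieces are joined as in $[\,\cdots]$. In the
copy $(f,-)$, take the reverse of this sunflower. Every copy satisfies $\sigma$.

For the conjunction of these instances, take an unfolding of the shape with
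stock $Z\cup\{w\}$ and tree $Y_i$, coloured by the identity. Each pair $(z,y_i)$
with $z\in Z$ receives the cross type in which $z$ is earlier, or the one in which
$z$ is later. At least $|X|$ elements of $Z$ fall under the same case. Let $f$ map
$X$ into them, and choose the sign $+$ in the first case and $-$ in the second.
In this copy of the signature, the restriction of the unfolding to
$f(X)\cup\{w\}\cup Y_i$ is the required $G_i$. It is repeatable because its
sunflower is $[G_iG_i\cdots]$ or the reverse of it. \qed
\end{proof}

\section{Graft-closed Premises and their Decision Procedure}\label{sec:dec}
A conjunction of a $\Ct$-sentence and graft-closed sentences can be effectively
transformed into an equisatisfiable sentence
\begin{equation}\label{eq:nf}
\Theta\wedge\bigwedge_{h=1}^{m}\forall x\exists y\,R_h(x,y),
\qquad\text{with $\Theta$ universal and graft-closed.}
\end{equation}
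Indeed, naming subformulae reduces the $\Ct$-sentence to conjuncts
$\forall x\forall y\,\alpha$, $\forall x(P(x)\to\exists^{\leq k}y\,\beta)$, and
$\forall x(P(x)\to\exists^{\geq k}y\,\beta)$, with $\alpha,\beta$ quantifier-free.
For each counting conjunct take fresh total functional relations
$F_1,\dots,F_k$. In the first case require that $P(x)\wedge\beta$ implies
$\bigvee_iF_i(x,y)$. In the second require that $P(x)\wedge F_i(x,y)$ implies
$\beta\wedge\bigwedge_{j\neq i}\neg F_j(x,y)$. Now apply Lemma~\ref{lem:basic}.

\subsection{The Procedure and its Correctness}
A \emph{certificate} consists of
\begin{itemize}
\item a finite nonempty structure $C$ and a finite set of \emph{indices};
\item for each index, a $1$-type, a type towards each element of $C$, an
\emph{edge type}, and a finite list of child indices;
\item a \emph{default type} for each ordered pair of indices;
\item a finite list of \emph{attachments} $(a,i)$, with $a\in C$ and $i$ an index.
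\end{itemize}
All types must agree with the $1$-types at their ends. The child lists generate,
for each $i$, a tree $S_i$ whose root has index $i$.

The certificate describes the following structure. Take $C$ and, for each
attachment $(a,i)$, a copy of $S_i$ whose root has parent $a$. Enumerate the tree
vertices breadth-first. A parent and its child receive the edge type of the
child. Any other pair of a tree vertex and an element of $C$ receives the type
prescribed by the index. Two non-adjacent tree vertices, taken in order, receive
the default type of their indices.

A \emph{pattern} is a structure with at most $N$ elements built by the same
rules, under any enumeration with parents first, from a subset of $C$, initial
subtrees of some of the trees attached to that subset, and unattached copies of
initial subtrees of the $S_i$. The certificate is \emph{accepted} if all patterns
satisfy $\Theta$ and every element of the described structure has, for each $h$,
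an $R_h$-successor among itself, its parent, its children, and $C$. Both conditions
involve finitely many cases and can be checked effectively.

The procedure interleaves two searches.
\begin{enumerate}
\item It enumerates first-order proofs, and answers `unsatisfiable' on finding a
refutation of (\ref{eq:nf}).
\item It enumerates certificates, and answers `satisfiable' on finding an accepted
one.
\end{enumerate}
Every substructure of the described structure with at most $N$ elements is a
pattern. An accepted certificate therefore describes a model of (\ref{eq:nf}),
and both answers are correct.

\subsection{Termination of the Procedure}
It remains to find an accepted certificate when (\ref{eq:nf}) has a model $A$. A
finite model is itself a certificate, so let $A$ be infinite. Fix functions $f_h$
on $A$ with $R_h(a,f_h(a))$ for all $a$.

\subsubsection{Safe structures.}
A \emph{label} is a nonprincipal ultrafilter on $A$. For a function with finitely
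many values, $\lim_{a\to p}$ denotes the value taken for $p$-almost all $a$. Put
\[
d(p,q)=\lim_{a\to p}\ \lim_{b\to q}\ \tp(a,b).
\]
A \emph{labelled structure} is a finite structure $U$ in which each element $u$
has a label $\lambda(u)$ and the $1$-type of $\lambda(u)$-almost all elements. For a
structure $D\supseteq A$, let $D\oplus U$ be the structure on $D\sqcup U$ with
\[
\tp(u,x)=\lim_{a\to\lambda(u)}\tp(a,x)\qquad(u\in U,\ x\in D).
\]

Choose a model $\MM\supseteq A$ of $\Theta$ with the following property: if
$D\supseteq\MM$ satisfies $\Theta$ and $V\subseteq D$ is finite, then $A\cup V$
embeds in $\MM$ by a map fixing $A$. To obtain it, well-order the isomorphism
types over $A$ of extensions of $A$ by finitely many elements. Build a chain of
models of $\Theta$, realizing each type in turn whenever some extension of the
current model does, and take unions at limits.

A labelled structure $U$ is \emph{safe} if $\MM\oplus U\models\Theta$. In that
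case $D\oplus U\models\Theta$ for every model $D\supseteq\MM$ of $\Theta$, since the
types between $U$ and $V$ depend only on how $V$ is related to $A$. Consequently,
\begin{equation}\label{eq:sum}
\MM\oplus U_0\oplus U_1\oplus\cdots\models\Theta
\qquad\text{whenever all $U_k$ are safe.}
\end{equation}

Let $e$ be an ultrafilter on a set $I$, and take finitely many functions
$I\to A$, none constant $e$-almost everywhere. Identify functions that agree
almost everywhere. Label each function by the image of $e$ under it, and give
each pair of functions the type it has almost everywhere. This \emph{limit
structure} is safe. Indeed, for any finite $V\subseteq\MM$, evaluation at almost
any point of $I$ embeds it, together with $V$, in $\MM$.

A \emph{skeleton} is a shape with labels on its vertices and compatible types on
its edges. A \emph{completion} of a finite skeleton is a labelled structure
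obtained by choosing the remaining types. The \emph{standard completion} for an
enumeration uses $d(\lambda(x),\lambda(x'))$ for non-adjacent $x<x'$. A skeleton is
\emph{safe} if each of its finite induced subskeletons has a safe completion.

\begin{lemma}\label{lem:skel}
\begin{itemize}
\item[(i)] If a finite skeleton has a locally injective map into a safe
structure, preserving labels and edge types, then all its standard completions
are safe.
\item[(ii)] Adding a disjoint safe skeleton with empty stock to a safe skeleton
preserves safety.
\item[(iii)] A skeleton is safe if its subskeletons with at most $N$ vertices are.
\end{itemize}
\end{lemma}
\begin{proof}
(i) Let $U$ be the safe structure and let $V\subseteq\MM$ be finite. By
(\ref{eq:sum}), $V$ and the copies of $U$ in $\MM\oplus U\oplus U\oplus\cdots$ form
a sunflower satisfying $\Theta$. Its reverse has
$\delta(u,u')=d(\lambda(u),\lambda(u'))$. The graft of the reverse along the given
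map consists of $V$ and the standard completion, and it satisfies $\Theta$.

(ii) This follows from (\ref{eq:sum}).

(iii) A standard completion restricts to standard completions of the small
subskeletons, and these are safe by (i). \qed
\end{proof}

\subsubsection{Trees of witnesses.}
Let $\mathcal E$ be the set of pairs $(a,f_h(a))$ with $f_h(a)\neq a$, for all $h$.
We write its elements as $(a,b)$. A \emph{state} is an ultrafilter $e$ on
$\mathcal E$ for which $b$ is not almost everywhere constant. Let $\tp(e)$ be the
type of almost all its pairs. The states form a closed, hence compact, subset of
the space of ultrafilters on $\mathcal E$.

Call $h$ \emph{open} for $e$ if $f_h(b)$ is not almost everywhere constant, and
differs almost everywhere from $a$, from $b$, and from all $f_g(b)$ with $g<h$. In
this case the image $e_h$ of $e$ under $(a,b)\mapsto(b,f_h(b))$ is a state.

The skeleton $T(e)$ is a tree. Its root is labelled by the image of $e$ under $b$.
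For each open $h$ it has the subtree $T(e_h)$, joined to the root by an edge of
type $\tp(e_h)$. We name a vertex by the word $y=h_1\cdots h_j$ leading to it, and
put $t_y(a,b)=f_{h_j}(\cdots f_{h_1}(b)\cdots)$. On each finite part of $T(e)$, the
map $y\mapsto t_y$ is a locally injective map into a limit structure, preserving
labels and edge types. So $T(e)$ is safe. For a vertex $w$ of a skeleton $X$, let
$X+_wT(e)$ result from attaching the root to $w$ by an edge of type $\tp(e)$.

\begin{lemma}\label{lem:switch}
Every state $e$ contains a set $E_e$ of pairs of type $\tp(e)$ with the following
property. For every state $e'$ containing $E_e$, and all $X$ and $w$, if
$X+_wT(e')$ is safe then so is $X+_wT(e)$.
\end{lemma}
\begin{proof}
Let $Y$ be the part of $T(e)$ of depth less than $N$. Choose $E^*\in e$ such that
at every point of $E^*$ the pair $(a,b)$ has type $\tp(e)$, the functions $t_y$
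realize the edge types of $Y$, and all inequalities required for the openness of
the edges of $Y$ hold.

For a state $e'$ containing $E^*$, define $\kappa$ on $Y$ as follows. If $t_y$ is
$e'$-almost everywhere constant, let $\kappa(y)\in A$ be its value. Otherwise no
prefix of $y$ gives a constant function, so $y$ also names a vertex of $T(e')$,
which we take as $\kappa(y)$. The root always falls under the second case. If $U$
completes a finite part of $X+_wT(e')$ containing $w$ and these vertices, then
$\kappa$, extended by $w\mapsto w$, is a locally injective map into $\MM\oplus U$
that preserves edge types.

Suppose that the lemma fails for $e$. For every $E\in e$ with $E\subseteq E^*$ there
are then $e'\ni E$, $X$, and $w$ such that $X+_wT(e')$ is safe and $X+_wT(e)$ is
not. The latter has an unsafe subskeleton with at most $N$ vertices. By
Lemma~\ref{lem:skel}(ii), we can discard its components that lie wholly in $T(e)$.
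Hence $X'+_wY$ is unsafe for some $X'\subseteq X$ with $w\in X'$ and
$|X'|\leq N+1$. Choose $V\subseteq\MM$ such that
\begin{equation}\label{eq:bad}
V\cup Z\subseteq\MM\oplus Z\ \text{ violates $\Theta$, for every completion $Z$ of }
X'+_wY.
\end{equation}
The size of $V$ can be bounded independently of $E$, since the number of
completions is bounded. Let $U$ be a safe completion of the subskeleton
$X'\cup(\kappa(Y)\setminus A)$ of $X+_wT(e')$.

We choose such data $X'_k,w_k,\kappa_k,V_k,U_k$ successively for $k=0,1,\ldots$. At
step $k$ we take $E$ so small that, at all its points,
\[
t_y(a,b)\neq x\quad\text{and}\quad
\tp(t_y(a,b),x)=\lim_{a'\to\lambda(y)}\tp(a',x)
\]
for all $y\in Y$ and all $x\in V_j\cup(\kappa_j(Y)\cap A)$ with $j<k$. Here
$\lambda(y)$ is the label in $T(e)$. In the model
$\MM\oplus U_0\oplus U_1\oplus\cdots$ of $\Theta$, the element $\kappa_k(y)$ then
differs from each such $x$ and has the displayed type towards it.

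List $V_k$, $X'_k$, $w_k$, and $(\kappa_k(y))_{y\in Y}$ as one tuple. By Ramsey's
theorem, after passing to a subsequence and renumbering, the tuples have the same
format, and the atomic formulae, including equalities, satisfied by tuples $j<k$
do not depend on $j,k$. The tuples now form a sunflower whose core consists of the
constant entries. The entries from $X'_k$ and $\kappa_k(Y)$ are not constant, so
the core is contained in $V_0$.

Take as stock $X'_0$ and the elements of $V_0$ outside the core, coloured by
themselves. Attach $Y$ to $w_0$ and colour it by $\kappa_0$. This colouring is
locally injective, also at $w_0$, because the colour of the root lies in
$U_0\setminus X'_0$. The graft satisfies $\Theta$. In it, each $y\in Y$ is related
to $V_0$ as $\kappa_1(y)$ is, that is, as prescribed by $\lambda(y)$. So the graft
is $V_0\cup Z$ for a completion $Z$ of $X'_0+_{w_0}Y$, contradicting
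(\ref{eq:bad}). \qed
\end{proof}

\subsubsection{Construction of the certificate.}
Shrink each $E_e$ so that any $f_h(b)$ that is $e$-almost everywhere constant is
constant on $E_e$. By compactness there are states $e_1,\dots,e_r$ and pairwise
disjoint sets $E_i\subseteq E_{e_i}$ such that every state contains some $E_i$. The
pairs outside $E_1\cup\dots\cup E_r$ have only finitely many second coordinates,
since otherwise some state would contain the set of those pairs.

Take $1,\dots,r$ as indices. Index $i$ has the edge type $\tp(e_i)$ and the label
$\lambda_i$ of the root of $T(e_i)$. For each $h$ open for $e_i$ it has a child of
index $j$, where $E_j\in(e_i)_h$. Note that $\tp(e_j)=\tp((e_i)_h)$. The trees $S_i$
are thus skeletons. Applying Lemma~\ref{lem:switch} level by level, finitely often
for each finite part, we obtain:
\begin{equation}\label{eq:switch}
\text{if $E_i\in e'$ and $X+_wT(e')$ is safe, then $X+_wS_i$ is safe.}
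\end{equation}
Applying this to the subtrees below the root of $T(e_i)$ shows that $S_i$ is safe.

Let $C_0\subseteq A$ be a finite nonempty set containing the exceptional second
coordinates and the values of those $f_h(b)$ that are almost everywhere constant
for some $e_i$. Each finite $C$ with $C_0\subseteq C\subseteq A$ gives a
certificate. Index $i$ has the type $\lim_{a\to\lambda_i}\tp(a,x)$ towards $x\in C$,
and the default types are $d(\lambda_i,\lambda_j)$. Each $(a,b)\in\mathcal E$ with
$a\in C$ and $b\notin C$ lies in one $E_i$ and contributes an attachment $(a,i)$.

All required successors are present. For elements of $C$ this is immediate. For a
vertex of index $i$, let $g$ be least such that $f_g(b)=f_h(b)$ almost everywhere
for $e_i$. If this function is almost everywhere $a$ or $b$, the parent or the
vertex itself is an $R_h$-successor. If $g$ is open, the corresponding child is
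one. Otherwise the function is constant, and its value in $C_0$ is one. The last
assertion also holds when that value is the parent, since $f_h(b)$ is constant on
all of $E_i$ and the edge has the type of a pair in $E_i$.

\begin{lemma}\label{lem:core}
For some $C$, all patterns satisfy $\Theta$.
\end{lemma}
\begin{proof}
Otherwise choose a violating pattern for every $C$. Take an ultrafilter on the
family of these sets that contains $\{C:a\in C\}$ for each $a\in A$. For almost all
$C$ the patterns are isomorphic, with the same trees, indices, attachments, and
enumeration. Their elements in $C$ are given by functions $a_1(C),\dots,a_l(C)$.
Let $V\subseteq A$ consist of the values of the almost everywhere constant
functions, and let $W$ be the limit structure of the others.

An attached tree comes from pairs $(a_j(C),b(C))\in E_i$. As $b(C)\notin C$, the
function $b$ is not almost everywhere constant. Neither is $a_j$, because $b$ is
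one of its finitely many witnesses. The image of the ultrafilter under $(a_j,b)$
is therefore a state $e'$ containing $E_i$.

Attach all these trees $T(e')$ to the stock $W$. Every finite part of the resulting
skeleton maps into a limit structure of functions $a_j$ and $t_y(a_j,b)$. The map
is locally injective at the stock, because the elements $b(C)$ lie outside $C$ and
are distinct for distinct attachments at the same element. So the skeleton is
safe. By (\ref{eq:switch}) we can replace each $T(e')$ by $S_i$, and by
Lemma~\ref{lem:skel}(ii) we can add the unattached trees.

Restrict to the vertices of the pattern, and let $Z$ be the standard completion for
its enumeration. By Lemma~\ref{lem:skel}(i), the substructure $V\cup Z$ of
$\MM\oplus Z$ satisfies $\Theta$. But it is isomorphic to the pattern for almost all
$C$. The only pairs that need checking consist of some $a_j\in W$ and a
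non-adjacent vertex of index $i$. In the pattern their type is
$\lim_{b\to\lambda_i}\tp(a_j(C),b)$, which equals $d(\lambda(a_j),\lambda_i)$ for
almost all $C$. This is a contradiction. \qed
\end{proof}

The procedure therefore terminates on every input. Combining it with
Theorem~\ref{thm:undec}, Lemma~\ref{lem:basic}, and the reductions of
Sect.~\ref{sec:logic}, we obtain our main result.

\begin{theorem}[Dichotomy]\label{thm:main}
Let $\Sigma$ be a finite set of universal sentences over unary and binary relation
symbols, possibly with equality.
\begin{itemize}
\item[(i)] If every member of $\Sigma$ is graft-closed, then $\Ent(\Sigma)$,
$\SatF(\Sigma)$, and $\SatC(\Sigma)$ are decidable, uniformly in $\Sigma$.
\item[(ii)] Otherwise $\Ent(\Sigma)$ is $\Sigma^0_1$-complete, and $\SatF(\Sigma)$
and $\SatC(\Sigma)$ are $\Pi^0_1$-complete.
\end{itemize}
It is decidable which case applies.
\end{theorem}

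In particular, $\Ct$ remains decidable with any finite combination of the
constraints (a)--(c) of Proposition~\ref{prop:ex}. Item (b) covers the setting of
\cite{RG}: a countermodel for a normalized $\mathcal{ALCHOIQ}b$ knowledge base
remains one when only boundedly many witnessing edges per element are kept, and
its roles are then sparse.

\section{Premises without Equality}\label{sec:noeq}
In the three lemmas of this section, $\sigma$ is graft-closed and does not contain
equality. It is then preserved when elements are duplicated. We can therefore drop
local injectivity from the definition of a graft, by first duplicating elements of
the petal. We also use grafts along infinite enumerated shapes, which satisfy
$\sigma$ because their finite parts do.

A \emph{template} consists of a finite set of \emph{parts} and a set $\Delta(i,j)$
of types for each ordered pair of parts. A structure \emph{fits} it if there is an
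\emph{assignment} $\chi$ of elements to parts with
$\tp(a,b)\in\Delta(\chi(a),\chi(b))$ for all $a,b$, equal or not. The template is
\emph{sound} if every structure that fits it satisfies $\sigma$. A finite partition
of a structure $A$ gives a template that $A$ fits, made of the types realized
between its classes.

Let $\mathcal B$ be a Boolean algebra of subsets of $A$ containing the sets defined
by $1$-types. Suppose that no finite partition into members of $\mathcal B$ gives a
sound template. For each partition choose a violating structure with at most $N$
elements and an assignment for it. Take limits along an ultrafilter on the set of
partitions that contains, for each partition, the set of its refinements. This
gives an \emph{obstruction}: a structure $F\not\models\sigma$ on $\{1,\dots,n\}$,
with $n\leq N$, and ultrafilters $p_1,\dots,p_n$ of $\mathcal B$, such that $p_i$
contains the $1$-type of $i$ and
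\begin{equation}\label{eq:obs}
\tp_F(i,j)\text{ is realized in }X\times X'
\quad\text{for all $i\neq j$, $X\in p_i$, $X'\in p_j$.}
\end{equation}

A \emph{sorted graph} is a finite graph whose vertices have sorts
$s(v)\in\{1,\dots,n\}$, adjacent vertices having different sorts. Homomorphisms
preserve sorts. Suppose that types $t_{ij}$, for $i\leq j$, are given and agree
with the $1$-types of $F$. A \emph{filling} of a sorted graph is obtained by
ordering its vertices so that sorts do not decrease, and giving each pair $u<v$ the
type $\tp_F(s(u),s(v))$ if it is an edge and $t_{s(u)s(v)}$ otherwise.

The next lemma is analogous to the fact that finite homomorphism dualities come
from trees \cite{NT}.

\begin{lemma}\label{lem:cycles}
For any choice of the $t_{ij}$, some sorted graph that maps homomorphically to a
sorted forest has a filling that violates $\sigma$.
\end{lemma}
\begin{proof}
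Call a sorted graph \emph{bad} if it has at most $N$ vertices and a violating
filling. The complete graph on $F$ is bad. Choose a bad $G$ that is minimal in the
homomorphism preorder. Let $c_1,\dots,c_l$ be a cycle of $G$. Given a bad $G'$ and
a homomorphism $\varphi:G'\to G$, a \emph{lift} is a cycle $z_1,\dots,z_l$ with
$\varphi(z_i)=c_i$. Suppose that a vertex $z$ over $c_1$ lies on a lift. We show how
to decrease the number of such vertices.

Let $C=\varphi^{-1}(c_1)\setminus\{z\}$ and $P=G'\setminus C$. Order
$P\setminus\{z\}$ by $\prec$ so that vertices over $c_i$ precede vertices over
$c_{i+1}$, for $2\leq i<l$. Define a graph on $C\sqcup(P\times\NN)$. An edge $av$ of
$G'$ with $a\in C$ joins $a$ to all $(v,i)$. An edge $zv$ joins $(z,i)$ to $(v,i)$.
Any other edge $uv$, with $u\prec v$, joins $(u,i)$ to $(v,j)$ for all $i<j$. Fill
this graph, ordering vertices first as in the violating filling of $G'$ and then by
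their second coordinates. The result is a sunflower.

Its graft with stock $\{z\}$, and with the other elements of $P$ as children in the
order $\prec$, is the violating filling of $G'$. So the sunflower violates
$\sigma$, and its graph has a bad induced subgraph $G''$, which projects to $G'$.
No lift passes through $(z,i)$: second coordinates would increase strictly from
$z_2$ to $z_l$, while both would equal $i$. Lifts in $G''$ project to lifts in $G'$.
Hence $G''$ has fewer vertices over $c_1$ on lifts.

Repeating this for all cycles gives a bad $G'$ and $\varphi:G'\to G$ under which no
cycle lifts. By minimality there is a homomorphism $\psi:G\to G'$. Some power
$(\varphi\psi)^r$ is idempotent, and so is the identity on its image $I$. A cycle in
$I$ would lift through $\psi(\varphi\psi)^{r-1}$. Thus $I$ is a forest, and $G$
maps to it. \qed
\end{proof}

\begin{lemma}\label{lem:one}
Every model $A$ of $\sigma$ fits a sound template.
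\end{lemma}
\begin{proof}
Otherwise take an obstruction for the algebra of all subsets of $A$, and put
$t_{ij}=d(p_i,p_j)$, with $d$ defined by the same double limit as before. We
contradict Lemma~\ref{lem:cycles} in three steps.

\smallskip\noindent\emph{Step 1: fillings of a sorted forest $T$ satisfy $\sigma$.}
If $X'\in p_j$, then by (\ref{eq:obs}) the elements having type $\tp_F(i,j)$ towards
some element of $X'$ form a set in $p_i$. Working up from the leaves, we see that
for any sets $X_i\in p_i$ there is a map $T\to A$ that sends each $v$ into
$X_{s(v)}$ and realizes the edge types. Take an ultrafilter on $A^T$ containing all
these sets of maps. Iterated limits along it give a sunflower with empty core and
petal $T$, with the correct edge types and $\delta(u,v)=d(p_{s(u)},p_{s(v)})$. Its
finite parts are realized in $A$, possibly with repetitions, so it satisfies
$\sigma$.

Let $v_1<\dots<v_r$ be the order of the filling. For $i=1,\dots,r$ in turn, root the
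component of $v_i$ at $v_i$ and graft along infinitely many copies of $T$. Enumerate
all copies of $v_i$ first, and then the rest of the copies of $T$ one after
another, each in the same way. The result is again a sunflower with petal $T$ and
the same edge types. Both cross types of $(v_i,v)$, for $v\neq v_i$, become the
previous $\delta(v_i,v)$, and the other cross types do not change. Once two cross
types coincide, they stay fixed. At the end, both cross types of $(v_i,v_j)$ are
$t_{s(v_i)s(v_j)}$ for $i<j$. One more graft along $T$ gives the filling.

\smallskip\noindent\emph{Step 2: edge types can be made cross types.}
Root the components of $T$. Fill the union of infinitely many copies of $T$,
ordered by sort, then by copy, then by a fixed order on $T$. By Step~1 this is a
sunflower $\Phi_0\models\sigma$. Write $\delta_0$ for its function $\delta$. Put
$\delta_1(u,v)=\tp_F(s(u),s(v))$ if $v$ is the parent of $u$, and
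$\delta_1(u,v)=\delta_0(u,v)$ otherwise.

Let $u_1,u_2,\ldots$ list $T$ periodically. Obtain $\Phi_k$ from $\Phi_{k-1}$ by
grafting with a stock $\{z_k\}$ of colour $u_k$, followed by infinitely many
successive copies of $T$. If $u_k$ has a parent in $T$, attach each copy to $z_k$
at that vertex. Then $\Phi_k$ is a sunflower with core $\{z_1,\dots,z_k\}$, petal
$T$, and the same edge types and cross types as $\Phi_0$. The type of $z_k$ towards
a petal element $v$ is $\delta_1(u_k,v)$. Hence
$\tp(z_k,z_l)=\delta_1(u_k,u_l)$ for $k<l$, and the $z_k$ form a sunflower
$\Psi\models\sigma$ with empty core, petal $T$, and $\delta=\delta_1$.

Colour a filling of a graph by a homomorphism from that graph to $T$. Then every
pair has a cross type of $\Psi$. For edges this holds by the definition of
$\delta_1$. For non-edges between different sorts, both cross types of $\Phi_0$ are
correct and at most one has been changed. Within a sort, neither has been changed.

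\smallskip\noindent\emph{Step 3: for every sunflower satisfying $\sigma$, and
every piece $X$ all of whose pairs have cross types, $[X]\models\sigma$.}
We use induction on $|X|$, the case $|X|\leq1$ being clear. Pick $z\in X$ and order
$X$ so that each pair containing $z$, taken in order, has the type given by
$\delta$. Let $X'$ be the piece in which all pairs are typed in this way. It is
repeatable, since $[X'X'\cdots]$ embeds in the sunflower. Graft $[X'X'\cdots]$ with
stock $\{z\}$ and infinitely many successive copies of $X'\setminus\{z\}$, all as
children of $z$. This gives a sunflower with petal $X\setminus\{z\}$ and the old
cross types, in which $z$ belongs to the core and is related to the petal as in
$X$. Apply the induction hypothesis to $X\setminus\{z\}$.

By Steps 2 and 3, all fillings of graphs that map to a sorted forest satisfy
$\sigma$. This contradicts Lemma~\ref{lem:cycles}. \qed
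\end{proof}

\begin{lemma}\label{lem:fin}
There are finitely many sound templates such that every model of $\sigma$ fits one
of them.
\end{lemma}
\begin{proof}
Otherwise choose, for each $k$, a model that fits no sound template with at most
$k$ parts. Let $A$ be a nonprincipal ultraproduct of these models. It is
$\aleph_1$-saturated. By {\L}o\'s's theorem, no finite partition of $A$ into sets
definable with parameters gives a sound template. Take an obstruction for the
algebra of these sets. By Lemma~\ref{lem:one}, $A$ nevertheless fits some sound
template $\Delta$.

Let $\chi_0$ be the restriction of an assignment to a finite set. Let $L(a)$ be the
set of values at $a$ of the assignments extending $\chi_0$. Let $D_{c,r}$ be the
definable set of those $a$ for which $\chi_0\cup\{a\mapsto c\}$ extends, respecting
$\Delta$, to any $r$ further elements. By compactness, $c\in L(a)$ if and only if
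$a\in D_{c,r}$ for all $r$. Put
\[
L_i=\{c: D_{c,r}\in p_i\text{ for all }r\}.
\]
Membership in countably many sets of $p_i$ ensures that an element $a$ has the
$1$-type of $i$ and satisfies $L(a)=L_i$. By saturation such elements exist, so
$L_i\neq\emptyset$. By saturation and (\ref{eq:obs}), for $i\neq j$ some pair $(a,b)$
of type $\tp_F(i,j)$ has $L(a)=L_i$ and $L(b)=L_j$. Hence
\begin{equation}\label{eq:arc}
\text{for each $c\in L_i$ there is $c'\in L_j$ with }\tp_F(i,j)\in\Delta(c,c').
\end{equation}

Choose $\chi_0$ so that $\sum_i|L_i|$ is least. For $i\leq j$, fix $b$ with the
$1$-type of $j$ and $L(b)=L_j$, and let $t_{ij}$ be the type of $(a,b)$ for
$p_i$-almost all $a$. Take $c\in L_i$ and $c'\in L_j$. Extending $\chi_0$ by
$b\mapsto c'$ can only shrink the sets $L_1,\dots,L_n$, so by minimality it leaves
them unchanged. Thus, for $p_i$-almost all $a$, the values $a\mapsto c$ and
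$b\mapsto c'$ respect $\Delta$. It follows that $t_{ij}\in\Delta(c,c')$.

By (\ref{eq:arc}), each vertex $v$ of a sorted forest can be given a part in
$L_{s(v)}$, from the roots down, so that all edge types are allowed. The types
$t_{ij}$ are allowed for every such choice. Therefore every filling of a graph that
maps to a sorted forest fits $\Delta$, and so satisfies $\sigma$. This contradicts
Lemma~\ref{lem:cycles}. \qed
\end{proof}

\begin{theorem}\label{thm:noeq}
For a universal sentence $\sigma$ without equality, over unary and binary relation
symbols, the following are equivalent:
\begin{itemize}
\item[(i)] $\Ent(\{\sigma\})$ is decidable;
\item[(ii)] $\sigma$ is equivalent to a sentence
$\exists P_1\ldots P_k\,\forall x\forall y\,\alpha$, with $P_1,\dots,P_k$ unary and
$\alpha$ quantifier-free;
\item[(iii)] every satisfiable input of $\SatF(\{\sigma\})$ has a finite model;
\item[(iv)] finite satisfiability is decidable for the inputs of
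$\SatF(\{\sigma\})$.
\end{itemize}
\end{theorem}
\begin{proof}
If (i) holds, then $\sigma$ is graft-closed by Theorem~\ref{thm:main}. Take the
disjoint union of the templates of Lemma~\ref{lem:fin}, allowing no types between
different templates. A structure fits it exactly when it satisfies $\sigma$, which
gives (ii).

If (ii) holds, every instance can be replaced by an $\FOt$-sentence with fresh unary
predicates. Then (iii) and (iv) follow because $\FOt$ has the finite model property
and is decidable \cite{Mor,GKV}.

Condition (iii) implies (i), by searching for finite models and refutations in
parallel. Finally, if (i) fails, then $\sigma$ encodes tilings by
Theorems~\ref{thm:undec} and~\ref{thm:main}, and recursive inseparability
refutes~(iv). \qed
\end{proof}

\section{Conclusions and Future Work}\label{sec:concl}
Once arbitrary Boolean terms, converse, and identity are available, the universal
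properties that can be imposed on arbitrarily many relations without losing
decidability are exactly the graft-closed ones. Among the properties proposed in
\cite{CNO}, Boolean inclusions, symmetry, and reflexivity qualify, while
transitivity and $\mathsf r\comp\mathsf r\comp\mathsf r\subseteq\mathsf r$ do not. A
procedure that admits the latter must restrict the base logic or the number of
constrained relations.

Several questions remain. Our termination proof gives no complexity bound, and it
would be useful to turn certificates into a blocking condition for dual tableaux.
For graft-closed sentences with equality, we have not settled finite
satisfiability. Finally, our reduction uses a number of instances that depends on
the sentence but not on the domino system. We do not know whether the least number
of instances that causes undecidability can be computed from the sentence.

\end{document}
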